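# LOCAL MINIMAX RATES FOR NONPARAMETRIC REGRESSION WITH CURRENT STATUS DATA AND AN UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the local minimax sup-norm risk for a regression function of Hölder smoothness $s$ in $d$ variables under current status censoring. The errors are independent of the design and have an unknown distribution $F$. We assume that the residual examination times cover a common window of positive error probability. Inside the window $F$ is arbitrary: it may be discrete or singular, and it may change with the sample size. The rate is governed by the Fisher information of an interpolant of $F$ on an explicit partition. One estimator, built from weighted rank comparisons, attains this rate without knowing $F$, the design or $s$, given an upper bound on $s$. The matching lower bound requires a bounded design density and finite Fisher information outside the window. We also show that the minimax exponent for estimating a Lipschitz $F$ is $\min\{1/3,s/(2s+d)\}$, even when small errors of location are forgiven.

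*Key words and phrases*: Current status data, nonparametric regression, rank comparisons, local minimax risk, adaptive estimation, confidence bands, Fisher information.

## 1. Introduction

In a current status study each subject is examined once, and the record shows only whether failure has already occurred. We consider $n$ independent copies of $(Y,C,X)$, where

$$\tilde Y=g(X)+\epsilon,\qquad Y=1\{\tilde Y\le C\}. \tag{1.1}$$

Here $\tilde Y$ is a possibly transformed failure time, $C$ is the examination time on the same scale, and $X\in R^d$. Both $g$ and the distribution function $F$ of $\epsilon$ are unknown. Following Honda (2004), we fix a pivotal point $x_0$ and estimate $g-g(x_0)$. We therefore normalize $g(x_0)=0$.

For parametric $g$ the regular theory is well developed. Han (1987) and Sherman (1993) studied the maximum rank correlation estimator. Efficiency is treated by Klein and Spady (1993), Li and Zhang (1998), Shen (2000), and Groeneboom and Hendrickx (2018). Nonparametric covariate effects appear in Horowitz (2001) and Lewbel *et al.* (2011). Plancade (2011) and Wu and Zhou (2026) estimate a conditional distribution function that is smooth in time as well as in the covariate.

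Honda (2004) localized the rank estimator at $x$ and $x_0$. He obtained the pointwise rate $n^{-2/5}$ for $d=1$, twice differentiable $g$, a continuous error density and a smooth examination density. His method tolerates gaps in the covariate distribution, and the examinations need not cover all failure times. He noted that the underlying rank estimator is inefficient, and he left bandwidth selection open. We take up the question behind both remarks. How accurately can $g$ be estimated near a given error distribution, and can one procedure always reach that accuracy?

For fully observed responses, related questions have received much attention. Jirak *et al.* (2014) adapt to smoothness and to the index of a one-sided error. Baraud *et al.* (2017) bound the risk by the combined complexity of the regression and error models. For a location parameter, Gupta *et al.* (2023) use a smoothed Fisher information. Compton and Valiant (2025) show by means of random step densities that the two-point testing rate is not always attainable. See also Wang and Gao (2026).

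In this paper we answer the question for (1.1) at the level of rates. The upper bound holds under A1–3 below. A lower bound of the same order, with no logarithmic gap, holds under the further assumption A4 of Section 3. Under A1–4 the known-$F$ rate can be attained uniformly over $F$ exactly when $s\le d$. Under A1–3 a Lipschitz $F$ can be estimated at the known-$g$ rate exactly when $s\ge d$.

A *dyadic* number is one of $1,1/2,1/4,\dots$. For dyadic $r$, an *$r$-bin* is an interval $((k-1)r,kr]$ with $k$ an integer, and an *$r$-cube* is a product of $d$ such bins. The covariate takes values in a finite union $\mathcal X\ni x_0$ of 1-cubes, which need not be connected. We write $\|\cdot\|$ for the supremum norm on $\mathcal X$. Let $\mathcal H(s,L)$ be the set of functions vanishing at $x_0$ whose Hölder norm of order $s$ on $R^d$ is at most $L$. For integer $s$ this refers to Lipschitz derivatives of order $s-1$.

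**A1.** $(C,X)$ is independent of $\epsilon$.

**A2.** $g\in\mathcal H(s,L)$ with $0<s\le q+1$. Only the integer $q$ is known.

**A3.** For some $\kappa\in(0,1)$, we have $F(1)-F(0)\ge\kappa$, and the law of $(C-g(X),X)$ is at least $\kappa$ times Lebesgue measure on $[-\kappa,1+\kappa]\times\mathcal X$.

The choice of the window $(0,1]$ fixes the origin and unit of time. After a change of units, Honda's assumptions imply A1–3 on small neighborhoods of $x$ and $x_0$.

We now define the rate. For $p,p'\in[0,1]$ put

$$\theta(p,p')=\arcsin\sqrt{p'}-\arcsin\sqrt p,\qquad v(p,p')=p'(1-p),\qquad \Omega(p,p')=\frac{p'-p}{v(p,p')},$$

with $\Omega=0$ if $p'\le p$. For $I=(a,b]$ let $\Delta(I)=\theta(F(a),F(b))$. Call a bin $I$ *$m$-heavy* if $m|I|\Delta(I)^2>1$. Roughly, this says that $m$ observations can detect the increase of $F$ across $I$. The parent of a heavy bin is heavy.

Starting from $(0,1]$, repeatedly bisect every $m$-heavy bin longer than the dyadic number $\delta$. Let $\mathcal P(m,\delta)$ be the resulting partition into *cells*, and set

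$$J(m,\delta)=\sum_{I\in\mathcal P(m,\delta)}\frac{\Delta(I)^2}{|I|}. \tag{1.2}$$

This is one quarter of the Fisher information $\int_0^1F'^2/\{F(1-F)\}$, computed after interpolating $\arcsin\sqrt F$ linearly on the cells. With $\rho=d/s$, the rate is

$$\delta_n(F)=\min\{\delta\text{ dyadic}: n\delta^{2+\rho}J(n,\delta)\ge\log n\}. \tag{1.3}$$

Let $J(\infty,\delta)$ be the sum in (1.2) taken over all $\delta$-bins of $(0,1]$. Define $\delta_n^o(F)$ by (1.3) with $J(\infty,\delta)$ in place of $J(n,\delta)$. This will be the rate for known $F$.

The estimator has three ingredients.

*Comparisons.* A comparison uses two disjoint batches of observations. It is specified by:

- dyadic cubes $Q,Q'\subset\mathcal X$ of side at least $1/n$;
- polynomials $P,P'$ of degree at most $q$ with coefficients in $n^{-2}Z\cap[-n,n]$;
- dyadic numbers $\eta,\lambda\ge n^{-2}$ and a positive integer $N\le n$;
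- a weight function $w$, constant on $\eta$-bins, with $0\le\lambda w\le1/2$.

For each $\eta$-bin $B$ with $w(B)>0$, list the first $N$ observations of the first batch with $X\in Q$ and $C-P(X)\in B$. Do the same in the second batch with $Q',P'$, and pair the two lists in order. If any list is too short, the comparison is void. Otherwise sum over all pairs $(i,j)$ to obtain

$$S=\sum(U_{ij}-U_{ij}^2),\qquad U_{ij}=\lambda w(B)(Y_i-Y_j). \tag{1.4}$$

If $S>z_n$, the comparison *refutes* every function $g'$ such that

$$\sup_Q(P-g')+\eta\le\inf_{Q'}(P'-g'). \tag{1.5}$$

Here $z_n=\log(n^2\Lambda_n)$, where $\Lambda_n$ is a deterministic bound, polynomial in $n$, on the total number of comparisons made below.

*Weights.* Let $R$ be the largest dyadic number not exceeding $(\log n)^{-2}$. Take a pilot function $\tilde g$, a third batch, a dyadic $\delta\in[1/n,R]$ and a positive integer $N'\le n$. Keep the first $N'$ observations whose residual $C-\tilde g(X)$ falls in each $\delta$-bin, and put $\nu=N'/\delta$.

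For a bin $B=(t-\delta,t]$ and dyadic $r\in[\delta,R]$, let $\hat p_r^-$ and $\hat p_r^+$ be the averages of the kept responses with residuals in $(t-8r,t-4r]$ and $(t+4r,t+8r]$. Scale $r$ is *passed* if all bins involved hold $N'$ observations and $\sqrt{\nu r}\,\theta(\hat p_r^-,\hat p_r^+)\ge25$. With $\max\emptyset=0$, set

$$\hat w(B)=\max\{\Omega(\hat p_r^-,\hat p_r^+)/r:\ \text{every dyadic scale in }[r,R]\text{ is passed}\}. \tag{1.6}$$

*Rounds.* A *candidate* is a measurable $g'$ with $g'(x_0)=0$ and $\|g'\|\le n$. Put $\beta=1/(2q+d+3)$. The *index* of $g'$ is the largest multiple $\sigma\in[0,q+1]$ of $1/\log n$ with the following property: on every $h$-cube in $\mathcal X$ with $1/n\le h\le n^{-\beta}$, the function $g'$ is within $h^\sigma$ of a polynomial of degree at most $q$. The index is $-\infty$ if there is no such $\sigma$. A *span* is an interval in $(-n,n]$ made of $R$-bins.

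Round 0 uses two batches of size $m_0=\lfloor n/4\rfloor$ and makes all comparisons whose weight is the indicator of a span. Let $K=\lceil4\log n\rceil$. Round $k=1,\dots,K$ uses three new batches of size $m_k=\lfloor(8/9)^{K-k}n/54\rfloor$. It makes all comparisons whose weight is a function (1.6) restricted to a span. At most $n$ observations are used in total.

After each round the pilot becomes a candidate of largest index among those not yet refuted, or zero if none remains. Ties are broken by a fixed rule. There are only finitely many possible sets of refuted candidates, so the pilot is measurable. The estimator $\hat g$ is the last pilot.

*Remark* 1.1. The validity of a comparison rests on the ordering in (2.9) of Honda (2004). Weighted matched pairs were used for finite-sample tests under monotonicity by Hore *et al.* (2025). The search over scales in (1.6) follows the idea of Lepski (1990), and choosing the simplest unrefuted function is in the spirit of Davies and Kovac (2001). The rounds are needed because pilot errors blur the fine structure of $F$, which in turn is needed to improve the pilot. The construction is theoretical, and we make no claim about computing time or sharp constants.

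Section 2 bounds the risk of $\hat g$, and Section 3 proves optimality. Section 4 gives the cost of each unknown function and some examples. The remaining proofs are in Section 5.

## 2. Risk of the estimator

Throughout, $M,M_i,c,c_i$ denote positive constants depending only on $s,L,q,\kappa$ and $\mathcal X$. The value of $M$ may change from line to line. The constants in $\asymp$, and the meaning of "large $n$", have the same dependence. In particular, all results are uniform in $F$ and the design.

Let $\mathcal C$ be the set of members of $\mathcal H(s,L)$ that are never refuted.

THEOREM 2.1. (i) *Under* A1–2, $\mathrm P(g\in\mathcal C)\ge1-n^{-2}$ *for every $n\ge3$.*

(ii) *Under* A1–3, *for large $n$,*

$$\mathrm E\|\hat g-g\|+\mathrm E\operatorname{diam}\mathcal C\le M\delta_n(F).$$

Thus, for given $(s,L)$, the envelope of $\mathcal C$ is a confidence band valid for every error distribution and design. Under A3 its width adapts to $F$.

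We first record some properties of $J$. Bisection multiplies the contribution of a cell to (1.2) by a factor in $[1,2]$. A cell of $\mathcal P(m,\delta)$ is bisected at most once more in $\mathcal P(2m,\delta/2)$. Also $\kappa\le\Delta((0,1])\le\pi/2$. Hence $J$ is nondecreasing in $m$ and $1/\delta$, and

$$\kappa^2\le J(m,\delta)\le3/\delta,\qquad J(2m,\delta/2)\le2J(m,\delta). \tag{2.1}$$

For $\Psi(m,\delta)=m\delta^{2+\rho}J(m,\delta)$ it follows that

$$2\le\frac{\Psi(m,2\delta)}{\Psi(m,\delta)}\le2^{2+\rho},\qquad \Psi(m/2,2\delta)\ge\Psi(m,\delta). \tag{2.2}$$

The bounds on the ratio also hold with $J(\infty,\cdot)$. Writing $\bar\delta_n=(\log n/n)^{s/(2s+d)}$, we obtain

$$\{\log n/(3n)\}^{s/(s+d)}\le\delta_n^o(F)\le\delta_n(F)\le M\bar\delta_n. \tag{2.3}$$

Define $v_\delta=v(F(t-3\delta),F(t+3\delta))$ on each $\delta$-bin $(t-\delta,t]$. Call a weight $w$ *$(\delta,H,c)$-good* if it is constant on $\delta$-bins, vanishes outside $(-\kappa/2,1+\kappa/2]$, and satisfies

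$$0\le w\le1/\delta,\qquad\int w\,dF\ge cH,\qquad\int w^2v_\delta\,dt\le H/c. \tag{2.4}$$

On an $h$-cube, a member of $\mathcal H(s,L)$ is within $L_1h^s$ of a Taylor polynomial, for a constant $L_1\ge1$. Put $L^*=eL_1^{1/\beta}$, and let $\mathcal G^*$ be the set of candidates with index at least $s-\log L^*/\log n$. For large $n$, $\mathcal G^*$ contains $\mathcal H(s,L)$. Its members have polynomial approximation error at most $L^*h^s$ for $1/n\le h\le n^{-\beta}$.

The following two lemmas hold under A1–3 for large $n$. They are proved in Section 5.

LEMMA 2.1. *For each $c\in(0,1]$ there is $M(c)$ with the following property. Suppose a round with batch size $m\le n$ uses a given $(\delta,H,c)$-good weight, where $\delta\le\bar\delta_n\log n$ and $m\delta^{2+\rho}H\ge M(c)\log n$. Then, with probability at least $1-n^{-2}$, it refutes every $g'\in\mathcal G^*$ with $\|g'-g\|>\delta/4$.*

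LEMMA 2.2. *There is $c_1\in(0,1]$ with the following property. Let $\delta\in[1/n,R]$ be dyadic, and let $\tilde g$ be a given pilot with $\|\tilde g-g\|\le\delta$. Suppose the batch size satisfies $\sqrt n\le m\le n$ and $m\delta\ge\log^2n$. Then, with probability at least $3/4$, one of the weights of the round is $(\delta,H,c_1)$-good for some $H\ge c_1J(m,\delta)$.*

PROOF OF THEOREM 2.1. *Step 1.* Consider a comparison for which $g$ satisfies (1.5). In each of its pairs, $C_i-g(X_i)\le C_j-g(X_j)$. Given the weight and the design points of the two batches, the $U_{ij}$ are therefore independent with nonpositive means. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we have $\mathrm Ee^S\le1$. Markov's inequality and a union bound show that $g$ is refuted with probability at most $\Lambda_ne^{-z_n}=n^{-2}$. This proves (i).

*Step 2.* Let $D_k$ be the supremum of $\|g'-g\|$ over the members of $\mathcal G^*$ unrefuted after round $k$, or zero if there are none. The sequence $D_k$ is nonincreasing. While $g$ is unrefuted, the pilot belongs to $\mathcal G^*$ and so has error at most $D_k$.

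The indicator of $(0,1]$ is $(\delta,1,\kappa)$-good for every dyadic $\delta$. Lemma 2.1 gives $D_0\le M_1\bar\delta_n$ with probability at least $1-n^{-2}$. Let $V_k$ be the event that this bound holds and that $g$ survives round $k$. Then $\mathrm P(V_K)\ge1-2n^{-2}$.

*Step 3.* Write $\delta_n=\delta_n(F)$. Condition on rounds $0,\dots,k-1$. Suppose that $V_{k-1}$ holds and $D_{k-1}\ge M_2(n/m_k)\delta_n$, where $M_2\ge2$. Let $\delta$ be the dyadic number in $[D_{k-1},2D_{k-1})$, and choose $i$ with $n/m_k\le2^i<2n/m_k$. By (2.2),

$$\Psi(m_k,\delta)\ge\frac{M_2}{2}\Psi(2^{-i}n,2^i\delta_n)\ge\frac{M_2}2\log n.$$

By (2.1) this gives $m_k\delta\ge\delta^{-\rho}/3\ge\log^2n$, since $\delta\le2M_1\bar\delta_n$. Also $m_k\ge\sqrt n$, because $4\log(9/8)<1/2$. If $M_2$ is large, Lemmas 2.2 and 2.1 apply in turn. They show that $D_k\le\delta/4\le D_{k-1}/2$ with conditional probability at least $1/2$. Consequently

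$$\mathrm E[D_k1_{V_k}]\le\tfrac34\mathrm E[D_{k-1}1_{V_{k-1}}]+M_2(n/m_k)\delta_n.$$

Iterating, and using $(3/4)^K\le1/n\le\delta_n$, we find

$$\mathrm E[D_K1_{V_K}]\le(3/4)^K+M\delta_n\sum_{j\ge0}(27/32)^j\le M\delta_n.$$

On $V_K$ we have $\|\hat g-g\|\le D_K$ and $\operatorname{diam}\mathcal C\le2D_K$. Both quantities are always at most $2n$, so the complement of $V_K$ contributes at most $M/n$. □

## 3. Optimality of the estimator

We add one assumption.

**A4.** $(C,X)$ has a density bounded by $1/\kappa$. For every dyadic $\delta$, the sum of $\Delta(B)^2/\delta$ over the $\delta$-bins outside $(0,1]$ is at most $1/\kappa$.

The second condition bounds the Fisher information outside the window. It is automatic when $F$ is concentrated on $(0,1]$, and it places no restriction inside the window.

There are at most $\min\{1/r,2\sqrt{nr}\}$ $n$-heavy $r$-bins in $(0,1]$. Bisecting all $n$-heavy bins, with no lower limit on their length, therefore produces $O(n^{1/3})$ cells. Let $[F]_n$ be the set of distribution functions that agree with $F$ outside $(0,1)$ and at the endpoints of these cells. Its members share the same cells and the same $\delta_n$. The sets $[F]_n$ thus partition the class of all distribution functions.

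Fix a law of $(C,X)$ and $g_0\in\mathcal H(s,L/2)$. Put $\mathcal G_0=\{g\in\mathcal H(s,L):\|g-g_0\|\le\kappa/2\}$. The infima below are over all estimators.

THEOREM 3.1. *Suppose the design, $g_0$ and $F$ satisfy* A1–4. *Then, for large $n$,*

$$\inf_{\check g}\sup_{g\in\mathcal G_0,\ G\in[F]_n}\mathrm E_{g,G}\|\check g-g\|\asymp\delta_n(F), \tag{3.1}$$

$$\inf_{\check g}\sup_{g\in\mathcal G_0}\mathrm E_{g,F}\|\check g-g\|\asymp\delta_n^o(F). \tag{3.2}$$

*Moreover, (3.1) remains true if $G$ is restricted by $\delta_n^o(G)\le\delta_n^o(F)$.*

Because of the last assertion, a gap between the two rates is caused by ignorance of the error distribution. Each competing $G$, if known, would be at least as favorable as $F$.

We use some elementary facts about $\theta$, $v$ and $\Omega$. Let $p=\sin^2a$ and $p'=\sin^2a'$ with $0\le a\le a'\le\pi/2$. Then $\sqrt v=\sin a'\cos a$ and $p'-p=\sin\theta\,\sin(a+a')$. Since $\sin\theta\le\sqrt v\le\sin(a+a')\le2\sqrt v$,

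$$\frac2\pi\theta\le\sqrt v,\qquad\frac2\pi\theta\le\Omega\sqrt v\le2\theta,\qquad\Omega\cdot(p'-p)\ge\frac4{\pi^2}\theta^2. \tag{3.3}$$

Also $\Omega\le1$, and both $\Omega$ and $v$ increase when $[p,p']$ is enlarged.

The next lemma, proved in Section 5, bounds the information in a jump at an unknown position. We write KL for Kullback–Leibler divergence.

LEMMA 3.1. *Let $0<p<p'<1$, $p'\le2p$ and $1-p\le2(1-p')$. Put $\chi=(p'-p)^2/\{p(1-p)\}$, and let $\tau$ be uniform on an interval of length $l$. For $u\in R^m$, let $K_u$ be the law of $m$ binary variables that are independent given $\tau$, with success probabilities $p+(p'-p)1\{u_i\ge\tau\}$. If $u'$ differs from $u$ in at most $m_1\le m$ coordinates, each by at most $\delta$, then*

$$\mathrm{KL}(K_{u'},K_u)\le2(\delta/l)^2\chi m_1e^{6\chi m}.$$

PROOF OF THEOREM 3.1. All parameters in (3.1) satisfy A3 with $\kappa/2$, so the upper bound there follows from Theorem 2.1.

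If $F$ is known, put $w=\Omega(F(t-3\delta),F(t+3\delta))/\delta$ on each bin $(t-\delta,t]\subset(0,1]$, and $w=0$ elsewhere. By (3.3) and A4,

$$\int w\,dF\ge\frac4{\pi^2}J(\infty,\delta),\qquad\int w^2v_\delta\,dt\le144\{J(\infty,\delta)+1/\kappa\}.$$

So $w$ is good with $H=J(\infty,\delta)$. Run one round with this weight, taking for $\delta$ a large constant multiple of $\delta_n^o$. Lemma 2.1 and Step 1 of the previous proof give the upper bound in (3.2).

For the lower bounds we show that an error of the stated order has probability bounded away from zero. We may let the sample size be Poisson with mean $2n$, since it is then at least $n$ with probability tending to one. We treat (3.1) first.

*Step 1. The prior.* Take $\delta=2^{-j_0}\delta_n$ for a large constant $j_0$. By (2.2), $\Psi(n,\delta)\le c_0\log n$ with $c_0=2^{1-j_0}$. In this proof $M$ does not depend on $c_0$.

Choose a dyadic $h$ with $h^s\asymp\delta$. Inside each $h$-cube $Q_j\subset\mathcal X$ not containing $x_0$, place a smooth bump $\psi_j\ge0$ of height $\delta$. With a suitable constant in the choice of $h$, all the functions $g_\omega=g_0+\sum_j\omega_j\psi_j$, $\omega_j\in\{0,1\}$, belong to $\mathcal G_0$. By (2.3) there are at least $n^\gamma$ bumps, where $\gamma=d/(4s+2d)$. Let $\omega$ be uniformly distributed.

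Call a cell $I=(a,b]\in\mathcal P(n,\delta)$ *randomized* if

$$|I|\ge4\delta,\qquad\Delta(I)>0,\qquad F(b)\le2F(a),\qquad1-F(a)\le2(1-F(b)).$$

Such a cell is not $n$-heavy. Form $G$ by moving the mass of each randomized cell to one point $\tau_I$, drawn independently and uniformly from $(a+\delta,b-\delta)$. Compton and Valiant (2025) use random steps in a density for a similar purpose. We have $G\in[F]_n$. Concentrating the mass of a cell cannot decrease any $J(\infty,\delta')$, so $\delta_n^o(G)\le\delta_n^o(F)$.

Put $t=C-g_0(X)$, and call $(a+\delta,b]$ the *core* of a randomized cell. An observation has success probability $G(t-e)$ with $0\le e\le\delta$. In the core of $I$ this depends on $G$ only through $\tau_I$. Outside all cores it involves none of the $\tau_I$. Given $\omega$, the data in the different cores and the data outside the cores are therefore independent.

*Step 2. Outside the cores.* Let $\sum'$ run over the $\delta$-bins not contained in randomized cells. Then

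$$\int_{t\notin\text{cores}}\theta(G(t-\delta),G(t))^2dt\le4\delta\,{\sum}'\Delta(B)^2\le M\{\delta^2J(n,\delta)+1/n\}. \tag{3.4}$$

To check the last inequality, note that bins outside $(0,1]$ contribute at most $\delta/\kappa$ to the sum. Cells of length at most $2\delta$ contribute at most $2\delta J(n,\delta)$. Each remaining cell has $\Delta(I)^2\le1/(n\delta)$. If $F(b)>2F(a)$, then $\Delta(I)^2\asymp F(b)$, and $F(b)$ at least doubles from one such cell to the next. These cells therefore contribute at most $M/(n\delta)$. The case $1-F(a)>2(1-F(b))$ is symmetric.

The Hellinger affinity of Poisson processes with intensities $\mu_0,\mu_1$ is $\exp\{-\frac12\int(\sqrt{d\mu_0}-\sqrt{d\mu_1})^2\}$. Two laws with affinity $A$ have a common component of mass at least $A^2/2$ (Tsybakov (2009), Lemma 2.3). The squared Hellinger distance between two Bernoulli laws is at most $\theta^2$.

Apply these facts to the data with $X\in Q_j$ and $t$ outside the cores. By (3.4), their laws under $\omega_j=0$ and $\omega_j=1$ have a common component of mass $\pi_0=n^{-Mc_0}/4$. We may thus generate them as follows. First put each $j$ in a set $\mathcal U$ independently with probability $\pi_0$. For $j\in\mathcal U$, draw from the common component, and otherwise from the remainder. If $Mc_0\le\gamma/8$, then $|\mathcal U|\ge n^{\gamma/2}$ with probability tending to one.

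*Step 3. Inside the cores.* Let $\omega$ and $\omega'$ differ only at $j$. Condition on the design and apply Lemma 3.1 to the core of $I$, with $l\ge|I|/2$. Here $\chi\le\min\{1,8\Delta(I)^2\}$ by (3.3) and the definition of a randomized cell.

The number $m$ of points in the core, and the number $m_1$ of these with $X\in Q_j$, are Poisson. Their means are at most $Mn|I|$ and $Mnh^d|I|$. Since $n|I|\Delta(I)^2\le1$,

$$\mathrm E[m_1e^{6\chi m}]=(\mathrm Em_1)\,e^{6\chi}\exp\{(e^{6\chi}-1)\mathrm Em\}\le Mnh^d|I|.$$

Summing over the cores, the divergence between the two laws of all core data is at most

$$Mnh^d\delta^2\sum_I\Delta(I)^2/|I|\le Mc_0\log n. \tag{3.5}$$

*Step 4. Conclusion.* Draw $\iota$ uniformly from $\mathcal U$. Reveal $\mathcal U$ and the vector $\omega'$ obtained by flipping coordinate $\iota$ of $\omega$. Given these, $\iota$ is uniform on $\mathcal U$, and only the core data depend on it. By Fano's inequality and (3.5), the probability of recovering $\iota$ is at most

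$$\frac{Mc_0\log n+\log2}{(\gamma/2)\log n}+o(1)\le\frac14+o(1).$$

An estimate within less than $\delta/2$ of $g_\omega$ would recover $\omega$, and hence $\iota$. This proves (3.1) and the last assertion.

For (3.2), take $\delta=2^{-j_0}\delta_n^o$ and randomize no cell. Then (3.4) holds with $J(\infty,\delta)$, there are no cores, and the same argument applies. □

## 4. The cost of each unknown function

We first compare the unknown-$F$ and known-$F$ problems.

THEOREM 4.1. *Fix the design and $g_0$ as in Theorem* 3.1, *and let $F$ range over all distributions allowed by* A3–4. *For large $n$,*

$$\inf_{\check g}\sup_F\sup_{g\in\mathcal G_0}\frac{\mathrm E_{g,F}\|\check g-g\|}{\delta_n^o(F)}\asymp\max\left\{1,\ \bar\delta_n\left(\frac{n^{2/3}}{\log n}\right)^{s/(s+d)}\right\}.$$

*This order is attained by $\hat g$. It is bounded if and only if $s\le d$.*

For the estimation of $F$ we use the loss

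$$\inf_{|u|\le1/4}\ \sup_{0\le t\le1}|\check F(t)-F(t+u)|. \tag{4.1}$$

This loss forgives small translations, so a lower bound cannot be an artifact of the normalization at $x_0$.

THEOREM 4.2. *Let $\kappa\le1/(9|\mathcal X|)$, where $|\mathcal X|$ is the volume of $\mathcal X$. Let $\mathcal R_n$ be the minimax risk for (4.1) over all models satisfying* A1–3 *in which $F$ has Lipschitz constant at most $1/\kappa$. For large $n$,*

$$\frac1M\left\{\Big(\frac{\log n}n\Big)^{1/3}+\frac{n^{-s/(2s+d)}}{\log^2n}\right\}\le\mathcal R_n\le M\left\{\Big(\frac{\log n}n\Big)^{1/3}+\bar\delta_n\right\}.$$

*The known-$g$ rate $(\log n/n)^{1/3}$ is therefore attainable if and only if $s\ge d$.*

For $s<d$ the two bounds differ by a power of $\log n$. In that range the univariate function $F$ inherits the full $d$-dimensional exponent.

PROOF OF THEOREM 4.1. By Theorems 2.1 and 3.1, including the last assertion of the latter, the left side has the order of $\sup_F\delta_n(F)/\delta_n^o(F)$.

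Write $\delta=\delta_n$ and $J=J(n,\delta)$, so that $J\asymp(\bar\delta_n/\delta)^{2+\rho}$. Cells longer than $\delta$ satisfy $\Delta(I)^4\le\Delta(I)^2/(n|I|)$. Summing over these cells, Hölder's inequality gives

$$\sum\Delta(I)^2\le\Big(\sum\Delta(I)\Big)^{2/3}\Big(\sum\Delta(I)^4\Big)^{1/3}\le2(J/n)^{1/3}.$$

The $\delta_n^o$-bins refine $\mathcal P(n,\delta)$. Hence $\log n\le n(\delta_n^o)^{1+\rho}\{\delta J+2(J/n)^{1/3}\}$. Using $\delta\le M\bar\delta_n$, we obtain

$$(\delta/\delta_n^o)^{1+\rho}\le M+\frac{Mn^{2/3}\delta^{1+\rho}J^{1/3}}{\log n}\le M+\frac{Mn^{2/3}\bar\delta_n^{1+\rho}}{\log n}.$$

Conversely, the ratio is always at least one. Let $k$ be the least power of two with $k^3\ge3n$, and take $F(t)=\sin^2\{\pi\lfloor kt\rfloor/(2k)\}$ on $[0,1]$. No $1/k$-bin is $n$-heavy, so $J(n,\cdot)=\pi^2/4$ and $\delta_n\asymp\bar\delta_n$. On the other hand $J(\infty,\delta)\ge1/(k\delta)$ for all dyadic $\delta$, so $\delta_n^o\le2(k\log n/n)^{1/(1+\rho)}$. □

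Theorem 4.2 is proved in Section 5. We close this section with the rates for some fixed distributions.

*Example* 4.1. If $\arcsin\sqrt F$ is absolutely continuous on $[0,1]$ with a square integrable derivative, then $J$ is bounded and $\delta_n\asymp\bar\delta_n$. Otherwise $J(\infty,2^{-j})\to\infty$, by the $L^2$ martingale convergence theorem. For each fixed $j$, $J(n,\delta_n)\ge J(\infty,2^{-j})$ for all sufficiently large $n$. So $\hat g$ beats the usual rate $\bar\delta_n$ whenever the information in the window is infinite.

*Example* 4.2. If $F$ has an atom in $(0,1]$, then $\delta_n\asymp(\log n/n)^{s/(s+d)}$. For gamma or Weibull errors with shape $\gamma<1$, we have $J(n,\delta)\asymp\delta^{\gamma-1}$ as long as $(0,\delta]$ is heavy. This gives $\delta_n\asymp(\log n/n)^{s/\{(1+\gamma)s+d\}}$. For exponential errors $J\asymp\log(1/\delta)$ in the same range, and $\delta_n\asymp n^{-s/(2s+d)}$. In all these cases $\delta_n\asymp\delta_n^o$.

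*Example* 4.3. Let $(2/\pi)\arcsin\sqrt F$ be the Cantor distribution function with base-four digits 0 and 3. About $r^{-1/2}$ of the $r$-bins carry mass, each with $\Delta\asymp r^{1/2}$. Hence $J(n,\delta)\asymp\min\{\delta^{-1/2},n^{1/4}\}$, and

$$\delta_n^o\asymp(\log n/n)^{2s/(3s+2d)},\qquad\delta_n\asymp\max\{\delta_n^o,\ (n^{-5/4}\log n)^{s/(2s+d)}\}.$$

These rates differ by a power of $n$ when $s>2d$.

## 5. Technical proofs

PROOF OF LEMMA 2.1. Constants in this proof may depend on $c$. By (2.4), $cH\le1/\delta$, so

$$m\delta^{1+\rho}\ge cM(c)\log n. \tag{5.1}$$

Put $\eta=\delta/64$, and let $h$ be the largest dyadic number with $L^*h^s\le\eta/4$. Then $n^{-1/(s+d)}/M\le h\le n^{-\beta}$.

Let $g'\in\mathcal G^*$ and $e=g'-g$, and suppose $\|e\|>16\eta$. On each $h$-cube, $e$ is within $\eta/2$ of a polynomial bounded by $2\|e\|$. By equivalence of norms on polynomials, there is a dyadic $b=b(q,d)$ such that this polynomial varies by at most $\|e\|/16$ on each $bh$-subcube. So $e$ varies by at most $\|e\|/8$ on every $bh$-cube. Note that $bh\ge1/n$, since $s+d>1$.

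Take the $bh$-cube containing $x_0$, and one containing a point where $|e|\ge3\|e\|/4$. Labelled suitably as $Q$ and $Q'$, they satisfy

$$\inf_Qe-\sup_{Q'}e\ge\|e\|/2\ge8\eta.$$

For every ordered pair of $bh$-cubes, shift and round Taylor polynomials of $g$ to obtain admissible $P,P'$ with

$$\eta\le P-g\le2\eta\ \text{ on }Q,\qquad-2\eta\le P'-g\le-\eta\ \text{ on }Q'.$$

For the pair just found, $g'$ satisfies (1.5). It is thus enough to show that, for every pair of cubes, one comparison with these polynomials has $S>z_n$.

Take $N=\lceil\kappa m\eta(bh)^d/4\rceil$ and the dyadic $\lambda\in(c^2\eta/32,c^2\eta/16]$. By A3, the number of observations eligible for a list is binomial with mean at least $\kappa m\eta(bh)^d$. There are polynomially many lists. By (5.1) and Chernoff's bound, all are long enough with probability at least $1-n^{-3}$, if $M(c)$ is large.

Condition on the design. For a pair in the bin $(t-\eta,t]$, the true residuals $C-g(X)$ lie in $(t,t+2\eta]$ and $(t-3\eta,t-\eta]$. Therefore

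$$\mathrm E(Y_i-Y_j)\ge F(t)-F(t-\eta),\qquad\mathrm E(Y_i-Y_j)^2\le2v_\delta(t).$$

Since $e^{-u+u^2}\le1-u+4u^2$ for $|u|\le1/2$,

$$\mathrm Ee^{-S}\le\exp\Big\{-N\lambda\int w\,dF+\frac{8N\lambda^2}\eta\int w^2v_\delta\,dt\Big\}\le e^{-N\lambda cH/2}\le e^{-m\delta^{2+\rho}H/M}.$$

Now $z_n\le M\log n$, and there are polynomially many pairs of cubes. Markov's inequality and a union bound finish the proof for large $M(c)$. □

PROOF OF LEMMA 2.2. Take $N'=\lceil\kappa m\delta/4\rceil$. Then $\nu\ge\kappa m/4$ and $\nu R^3\to\infty$.

*Step 1. Choice of the span.* Start from the $R$-bins of $(-1,2]$ and repeatedly bisect the $\nu$-heavy bins longer than $\delta$. Let $\phi=\Delta(I)/|I|$ on each resulting cell $I$. Put

$$W_j=(-12jR,1+12jR],\qquad H_j=\int_{W_j}\phi^2.$$

For $0\le j\le2\log n+1$ we have $\kappa^2\le J(\nu,\delta)\le H_j\le3n$. Hence $H_{j+1}\le2H_j$ for some $j\le2\log n$. Fix this $j$, put $H=H_j$, and let $w$ be $\hat w$ restricted to $W_j$. By (2.1), $H\ge\kappa J(m,\delta)/8$. Also $0\le w\le1/\delta$ and $W_{j+1}\subset(-\kappa/2,1+\kappa/2]$.

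By A3 and Chernoff's bound, every $\delta$-bin of $W_{j+1}$ holds $N'$ kept observations with probability tending to one. Condition on such a design, and fix a bin $B=(t-\delta,t]\subset W_j$. The means $p_r^\pm=\mathrm E\hat p_r^\pm$ satisfy

$$F(t-9r)\le p_r^-\le F(t-3r),\qquad F(t+3r)\le p_r^+\le F(t+9r). \tag{5.2}$$

Write $\theta_r,v_r,\Omega_r$ for the three functions evaluated at $(p_r^-,p_r^+)$, and add hats for the empirical versions. Set

$$Z_r=\sqrt{\nu r}\,\{|\theta(p_r^-,\hat p_r^-)|+|\theta(p_r^+,\hat p_r^+)|\}.$$

The $Z_r$ are independent, because different scales use disjoint intervals.

By Theorem 1 of Hoeffding (1963), an average of $k$ independent binary variables with overall mean $p$ deviates as far as $p'$ with probability at most $e^{-k\mathrm{KL}(p',p)}$. Moreover $\mathrm{KL}(p',p)\ge-2\log\cos\theta(p,p')\ge\theta(p,p')^2$. Each of our averages has $4\nu r$ terms, so

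$$\mathrm P(Z_r\ge x)\le4e^{-x^2}. \tag{5.3}$$

Both $|\hat\theta_r-\theta_r|$ and $|\sqrt{\hat v_r}-\sqrt{v_r}|$ are at most $Z_r/\sqrt{\nu r}$.

*Step 2. The variance.* By (5.2), $v_\delta\le v_r$ on $B$. At a passed scale, (3.3) and $\hat\Omega_r\le1$ give

$$\hat\Omega_r\sqrt{v_\delta}\le2\hat\theta_r+\frac{Z_r}{\sqrt{\nu r}}\le2\theta_r+\frac{3Z_r}{\sqrt{\nu r}}. \tag{5.4}$$

Let $\bar\theta_r=\Delta((t-9r,t+9r])\ge\theta_r$. Let $r_0$ be the least dyadic $r\in[\delta,R]$ with $\sqrt{\nu r}\,\bar\theta_r>19$, or $2R$ if there is none. Let $\phi^*$ be the uncentered Hardy–Littlewood maximal function of $\phi1_{W_{j+1}}$.

If $r_0\le r\le R$, cover $(t-9r,t+9r]$ by 19 consecutive $r$-bins. One of them, say $I$, has $\Delta(I)\ge\bar\theta_r/19$. It is $\nu$-heavy and hence a union of cells, so $\Delta(I)=\int_I\phi$. Everywhere on $B$ we therefore have

$$19(\nu r^3)^{-1/2}\le\bar\theta_r/r\le19^2\phi^*. \tag{5.5}$$

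If $r<r_0$, then $\theta_r\le19/\sqrt{\nu r}$. Passing this scale requires $Z_r\ge6$, which has probability below $1/16$. By (1.6), (5.4) and (5.5),

$$w^2v_\delta\le M\phi^{*2}+M\sum_r\frac{1+Z_r^2}{\nu r^3}\,1\{Z_{r'}\ge6\text{ for all dyadic }r'\in(r,r_0)\}.$$

For $i\ge1$, the term with $r=2^{-i}r_0$ has expectation at most $M8^i16^{1-i}/(\nu r_0^3)$. The terms with $r\ge r_0$ also form a geometric series. Using (5.5) again,

$$\mathrm E[w^2v_\delta]\le M\phi^{*2}+M/(\nu R^3).$$

The $L^2$ maximal inequality gives $\int\phi^{*2}\le MH_{j+1}\le2MH$. By Markov's inequality, $\int w^2v_\delta\,dt\le MH$ with probability at least $0.9$.

*Step 3. The signal.* Put $\nu'=2^{-12}\nu$. Let $\mathcal M$ be the set of minimal members among the $\nu'$-heavy bins in $W_j$ with length in $[\delta,R]$. These are disjoint. We claim that

$$\sum_{I\in\mathcal M}\Delta(I)^2/|I|\ge H/M. \tag{5.6}$$

Partition $W_j$ as in Step 1, but with $\nu'$. As in (2.1), the sum of $\Delta(I)^2/|I|$ over the cells is at least $2^{-12}H$. There are three kinds of cells.

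- Heavy cells have length $\delta$ and belong to $\mathcal M$.
- Non-heavy cells of length $R$ contribute at most $3/(\nu'R^3)=o(1)$ in total.
- Every other cell has a heavy parent $I'$ and contributes at most $4/(\nu'|I'|^2)$.

Each such parent contains a member of $\mathcal M$. Summing over ancestors gives

$$\sum_{I'}\frac1{\nu'|I'|^2}\le\frac43\sum_{I\in\mathcal M}\frac1{\nu'|I|^2}\le\frac43\sum_{I\in\mathcal M}\frac{\Delta(I)^2}{|I|}.$$

Since $H\ge\kappa^2$, (5.6) follows.

Now let $B\subset I=(a,b]\in\mathcal M$ and $r=|I|$. At every scale $r'=2^ir\le R$, (5.2) gives $\sqrt{\nu r'}\,\theta_{r'}\ge64\cdot2^{i/2}$. By (5.3), with probability at least $0.95$ we have $Z_{r'}\le32\cdot2^{i/2}$ at all these scales. In that case they are all passed. In addition $\hat\theta_r\ge\theta_r/2$, and $\sqrt{\hat v_r}\le\sqrt{v_r}+\theta_r/2\le2\sqrt{v_r}$. By (3.3),

$$w(B)\ge\frac{\hat\Omega_r}r\ge\frac{\Omega_r}{4\pi r}\ge\frac{\Omega(F(a),F(b))}{4\pi|I|}=:w^*(B).$$

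Put $w^*=0$ outside the members of $\mathcal M$. By (3.3) and (5.6), $\int w^*dF\ge H/M$. Also

$$\mathrm E\int w^*1\{w<w^*\}\,dF\le0.05\int w^*dF.$$

Hence $\int w\,dF\ge\frac12\int w^*dF$ with probability at least $0.9$. Altogether, (2.4) holds with a suitable $c_1$ with probability at least $0.8-o(1)$. □

PROOF OF LEMMA 3.1. Let $f_0,f_1$ be the Bernoulli mass functions with parameters $p,p'$, and put $\gamma=f_1-f_0$. Then $1/2\le f_1/f_0\le2$ and $\sum\gamma^2/f_0=\chi$. By Jensen's inequality,

$$K_u(y)\ge\prod_i\bar f_i(y_i),\qquad\bar f_i=f_0^{1-\pi_i}f_1^{\pi_i},\quad\pi_i=\mathrm P(\tau\le u_i).$$

Each $\bar f_i$ lies pointwise between $f_0$ and $f_1$. Jensen's inequality also gives $\sum\bar f_i\ge1-\mathrm{KL}(f_0,f_1)\ge1-2\chi$. Write $f_a=\bar f_i+(f_a-\bar f_i)$ and use $\sum\gamma=0$. For $a,b\in\{0,1\}$ we obtain

$$\sum\frac{\gamma^2}{\bar f_i}\le2\chi,\qquad\Big|\sum\frac{\gamma f_a}{\bar f_i}\Big|\le2\chi,\qquad0\le\sum\frac{f_af_b}{\bar f_i}\le1+4\chi. \tag{5.7}$$

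Change $u$ into $u'$ one coordinate at a time. This expresses $K_{u'}-K_u$ as a sum of at most $m_1$ terms of the form

$$\mathrm E_\tau\Big[\zeta_i(\tau)\gamma(y_i)\prod_{k\ne i}f_{a_{ik}(\tau)}(y_k)\Big],$$

where $a_{ik}\in\{0,1\}$, $\zeta_i\in\{0,\pm1\}$ and $\mathrm E|\zeta_i|\le\delta/l$. Expand the square of this sum with two independent copies of $\tau$. After division by $\prod\bar f_i$, the sum over $y$ factorizes, and (5.7) gives

$$\mathrm{KL}(K_{u'},K_u)\le\sum_y\frac{(K_{u'}-K_u)^2}{K_u}\le(\delta/l)^2(1+4\chi)^m\{2\chi m_1+(2\chi m_1)^2\}.$$

The result follows from $1+2\chi m_1\le e^{2\chi m}$. □

PROOF OF THEOREM 4.2. For the upper bound, compute $\hat g$ from half the sample. In the other half, average $Y$ within bins of $C-\hat g(X)$ of width $b\asymp(\log n/n)^{1/3}$. Suppose $\|\hat g-g\|\le\kappa/2$. By A3 and the Chernoff and Hoeffding bounds, with probability at least $1-1/n$ the uniform error on $[0,1]$ is at most

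$$(b+\|\hat g-g\|)/\kappa+M\{\log n/(nb)\}^{1/2}.$$

If $\|\hat g-g\|>\kappa/2$, the error is at most $1\le2\|\hat g-g\|/\kappa$. Theorem 2.1 and (2.3) give the bound. When $g$ is known, the same argument gives $Mb$.

For the lower bounds let $(C,X)$ be uniform on $[-1,2]\times\mathcal X$, and put $p(t)=(t+3.5)/8$. We specify distribution functions on $[-2,3]$ and continue them with slope $1/8$ until they reach 0 and 1.

First take $g=0$. Add to $p$ one tent of half-width $b$ and height $b/8$, supported in $[1/4,3/4]$. There are at least $1/(Mb)$ positions with centers $4b$ apart. After translations $u,u'$ as in (4.1), two of these functions differ somewhere by $|u-u'|/8$. If $|u-u'|\le b/2$, they also differ by at least $b/16$ at a peak. Each sample law has divergence at most $Mnb^3$ from the law under $p$. Fano's inequality with $b=c(\log n/n)^{1/3}$ gives the first term, even for known $g$.

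We prove the second term in three steps, again with a Poisson sample size of mean $2n$.

*Step 1. The priors.* Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{j\in Z^d}\psi(\cdot-j)=1$. For dyadic $h$ put

$$g_a(x)=\sum_ja_j\psi(x/h-j),\qquad|a_j|\le\alpha=c_2h^s.$$

For small $c_2$ we have $g_a-g_a(x_0)\in\mathcal H(s,L)$. Choose the largest $h$ with $nh^d\alpha^2\le c_3$, where $c_3\le1/2$ is small. Then $\alpha\asymp n^{-s/(2s+d)}$. With $\eta=c_4\alpha/\log^2n$, set

$$F_\varphi(t)=p(t)+\frac\eta8\sin(t/\eta+\varphi).$$

The success probability $F_\varphi(C-g_a(X))$ arises from the regression function $g_a-g_a(x_0)$ and the error distribution $F_\varphi(\cdot-g_a(x_0))$. This pair satisfies the assumptions of the theorem. For $|u|,|u'|\le1$,

$$8\sup_{0\le t\le1}|F_0(t+u)-F_\pi(t+u')|=|u-u'|+2\eta\Big|\cos\frac{u-u'}{2\eta}\Big|\ge\eta.$$

An estimate with loss below $\eta/16$ therefore distinguishes $\varphi=0$ from $\varphi=\pi$. It suffices to find a prior on $a$ under which the two laws of the data have total variation distance tending to zero.

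Put $k=\lceil M_3\log n\rceil$. Let the $a_j$ be independent, each a sum of $k+2$ independent uniform variables on $[-\alpha/(k+2),\alpha/(k+2)]$. Their density $\varpi$ is $C^k$, and

$$\|\varpi^{(i)}\|_1\le\{(k+2)/\alpha\}^i,\qquad i\le k. \tag{5.8}$$

*Step 2. Reduction to small sets of cubes.* We use an erasure argument of the kind familiar from information percolation; see Polyanskiy and Wu (2020). Let $P_Q(a,\varphi)$ be the law of the data in an $h$-cube $Q$. It involves only the coefficients at the $2^d$ vertices of $Q$.

Relative to the law with success probability $p(C)$, its density is $\prod(1+u_i\xi_i)$, where

$$u_i=F_\varphi(C_i-g_a(X_i))-p(C_i),\qquad\xi_i=\frac{Y_i-p(C_i)}{p(C_i)(1-p(C_i))}.$$

Under this reference law and given the design, the $\xi_i$ are independent, centered and bounded by 4. Also $|u_i|\le\alpha/4$, and $u_i$ is a $1/4$-Lipschitz function of $g_a(X_i)$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) therefore give, for $\varphi\in\{0,\pi\}$,

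$$\mathrm E\sup_a\Big|\sum u_i\xi_i\Big|\le M\alpha\sqrt{nh^d}\le M\sqrt{c_3}.$$

Since $\prod(1+u_i\xi_i)\ge1+\sum u_i\xi_i-\sum u_i^2\xi_i^2$, the infimum of the densities over $a$ and $\varphi\in\{0,\pi\}$ has integral at least $1-M\sqrt{c_3}$. Put $\varepsilon=e^{-2}9^{-d}$. For small $c_3$ we can write

$$P_Q(a,\varphi)=(1-\varepsilon)\mu_Q+\varepsilon P_Q'(a,\varphi)$$

with probability measures $\mu_Q$ and $P_Q'$, the first of which is free of $(a,\varphi)$.

Declare each cube open independently with probability $\varepsilon$. Draw its data from $P_Q'$ if it is open and from $\mu_Q$ otherwise, and reveal the open cubes. Join cubes that share a vertex. At most $9^{dm}$ connected sets of $m$ cubes contain a given cube. With $m=\lceil\log n\rceil$, the probability of an open cluster of at least $m$ cubes is thus at most $Mh^{-d}e^{-2m}\to0$.

Distinct clusters use disjoint coefficients, so their data are independent under the prior. Within a cluster, substitute $P_Q'=\{P_Q-(1-\varepsilon)\mu_Q\}/\varepsilon$ and expand the product. The total variation distance is then at most

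$$o(1)+Mh^{-d}(2/\varepsilon)^m\max_{|\mathcal S|\le m}\Big\|\mathrm E_a\bigotimes_{Q\in\mathcal S}P_Q(a,0)-\mathrm E_a\bigotimes_{Q\in\mathcal S}P_Q(a,\pi)\Big\|_1. \tag{5.9}$$

The factor before the maximum is bounded by a fixed power of $n$.

*Step 3. Smoothing the phase.* Fix $\mathcal S$ and condition on its $N$ design points. Their expected number is at most $m/\alpha^2$. Hence $N\le2m/\alpha^2$ except with probability at most $e^{-m/(3\alpha^2)}$, which is smaller than every power of $1/n$.

Let $\Pi$ be the joint density of the at most $2^dm$ relevant coefficients. Let $\ell_u(a,\varphi)$ be the mass function of independent responses with success probabilities $F_\varphi(C_i-g_a(X_i))-u/8$. The mixture

$$f(\varphi)=\int\Pi(a)\ell_0(a,\varphi)\,da$$

is a smooth $2\pi$-periodic function of $\varphi$. Adding $u$ to all coefficients adds $u$ to $g_a$ on $\mathcal S$. If we also add $u/\eta$ to $\varphi$, the sine term is unchanged. Therefore

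$$f(\varphi+u/\eta)=\int\Pi(a+u\mathbf 1)\,\ell_u(a,\varphi)\,da. \tag{5.10}$$

By (5.8), the $i$th derivative of $\Pi$ in the direction $\mathbf 1$ has $L^1$ norm at most $\{2^dm(k+2)/\alpha\}^i$. Next, $\ell_u/\ell_0=\prod_j(1+u\zeta_j)$, where under $\ell_0$ the $\zeta_j$ are independent and centered with variance at most one. By orthogonality, the $i$th derivative of $\ell_u$ at zero has $L^1$ norm at most $i!\binom Ni^{1/2}\le(kN)^{i/2}$ for $i\le k$. Differentiating (5.10) $k$ times at $u=0$ gives

$$\sup_\varphi\|f^{(k)}(\varphi)\|_1\le\Big[\eta\Big\{\frac{2^dm(k+2)}\alpha+\sqrt{kN}\Big\}\Big]^k\le e^{-k},$$

provided $c_4$ is small in relation to $M_3$. The Fourier coefficient of $f$ of order $j\ne0$ thus has norm at most $|j|^{-k}e^{-k}$. It follows that $\|f(0)-f(\pi)\|_1\le7e^{-k}\le7n^{-M_3}$. For large $M_3$, (5.9) tends to zero. □
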